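# RIGIDITY OF BEST OF BOTH WORLDS BANDITS: A UNIVERSAL OCCUPATION LAW FOR EFFICIENT ROBUST LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Very different bandit algorithms attain the Lai–Robbins constant. We show that adversarial robustness removes this freedom. Take any anytime $K$-armed learner with $o(T)$ pseudo regret against adaptive adversaries, and any stochastic instance with losses in $[0,1]$ and positive optimal mean. Suppose the learner samples a suboptimal arm at the optimal logarithmic rate. Then, at almost all times on the logarithmic clock, its probability $p_t$ of sampling that arm follows Bayes' rule: it is asymptotically constant between pulls and is divided by a likelihood ratio at each pull. Moreover, the harmonic occupation law of $tp_t$ converges to an explicit law that does not depend on the learner. Together with uniform integrability, each property is equivalent to efficiency. A relative excess $\varepsilon$ in the number of pulls moves the law by $O(\sqrt\varepsilon)$ in a smooth test distance, and this exponent is sharp. For small Bernoulli gaps we recover the Gamma law recently found for an adaptive version of Tsallis-INF. We also construct a learner with $O(\sqrt{KT})$ adversarial pseudo regret that is efficient whenever the optimal arm is unique and has positive mean.

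## 1 INTRODUCTION

A best of both worlds learner must control regret against an adversary and still explore sparingly on stochastic data. Tsallis-INF does both at the optimal rates (Zimmert & Seldin, 2021). Anonymous (2027) computed its stochastic leading constant and showed that, for small Bernoulli gaps, every fixed scale misses the Lai–Robbins value. That paper then designed an adaptive scale that reaches the value for two arms under ordered limits, without an adversarial guarantee. Its scaled gap has a $\mathrm{Gamma}(2,2)$ occupation law.

This looks like one repair among many. One could change the regularizer or the estimator, add tests, or wrap a stochastic algorithm in an adversarial one. Without robustness there is certainly no uniqueness: KL-UCB is deterministic, Thompson sampling is randomized, and both are efficient. We ask which learners can be efficient and robust at once.

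Asymptotically, they all explore in the same way. Let $\Lambda_t$ be the likelihood ratio of a suboptimal arm's observations, comparing its true law with the nearest law that ties the optimal arm. If a learner has no regret against adaptive adversaries and samples this arm efficiently, then for most $t$ on the logarithmic clock,

$$p_s\approx p_t\,\frac{\Lambda_{t-1}}{\Lambda_{s-1}},\qquad t\le s\le Mt,$$

for every fixed $M$. This is how Thompson sampling updates a small posterior probability under a two point prior. The rule determines the occupation law of $tp_t$, and the Gamma law above is its small gap limit after a change of variables. The theorem assumes nothing about the learner's design. It holds at each fixed gap, for every $K$, and for all loss distributions on $[0,1]$ with positive optimal mean.

The difficulty is that an arbitrary learner has no score or recursion to analyze. We supply one, namely the future regret that an adversary can still extract from it. This value behaves like a gambler's wealth. Its logarithm grows by at most the information in each pull, and efficiency forces near equality. Near equality identifies both the gambler's bet and the learner's sampling probability. A Stein equation then converts these one step facts into a bound on the occupation law.

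## 2 RELATED WORK AND SCOPE

The stochastic benchmark is due to Lai & Robbins (1985) and Burnetas & Katehakis (1996). We use its dual form from Honda & Takemura (2010). Efficient Bernoulli learners include KL-UCB (Cappé et al., 2013) and rules that sample according to an empirical likelihood (Honda & Takemura, 2011; Qin et al., 2023). Ramdas (2026) characterizes attainability of the benchmark through the growth rate of evidence. These results concern whether the constant is reached. They do not determine a learner's sampling probabilities.

Simultaneous guarantees began with Bubeck & Slivkins (2012) and now include general reductions (Dann et al., 2023). Pseudo regret is the relevant criterion, since stronger adversarial criteria conflict with logarithmic stochastic regret (Auer & Chiang, 2016).

The closest work is Anonymous (2027), from which we take harmonic occupation measures as the object of study. Riou & Honda (2026) also obtain a Markov limit on logarithmic time and an exact constant, for two armed Tsallis-INF with importance weighting. Han (2026) describes the pull dynamics of Thompson sampling. Each starts from a specified algorithm, whereas we start from two performance guarantees.

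Jin & Zhou (2026) attain the Gaussian Lai–Robbins constant under $o(\log T)$ expected corruption, with regret measured against the uncorrupted means. They explore at a rate inverse to a mixture of betting wealths. Section 5 shares this idea and obtains a worst case adversarial bound.

Several tools are classical:

- Value functions and wealth processes are standard in online learning (Rakhlin et al., 2012; Orabona & Pál, 2016).
- Uniqueness of the growth optimal bet goes back to Kelly (1956) and Breiman (1961).
- Our limit law is a reweighted exponential functional. Its moment recursion and Gamma limit have known counterparts (Bertoin & Yor, 2005; Dufresne, 1990).
- We use the generator form of Stein's method (Barbour, 1990) and universal portfolios (Cover, 1991).

The conclusion is analogous to the asymptotic uniqueness of efficient estimators (Hájek, 1972).

| Question | Earlier results | Result proved here |
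|---|---|---|
| Occupation law | Specified Tsallis recursions | Every efficient no regret learner |
| Gamma law | An adaptive Tsallis scale, two arms | Small gap limit of the forced law |
| Cost of a different law | Constants for fixed scales | Quadratic lower bound for all no regret learners |
| Plain importance weighting | Constant of fixed scale Tsallis-INF | Bernoulli lower bound for all regularizers and scales |

## 3 SETUP AND ASSUMPTIONS

There are $K\ge2$ arms with losses $\ell_{t,a}\in[0,1]$. The history consists of the played arms $I_s$ and the observed losses. A learner is a sequence of Borel maps from histories to sampling probabilities $(p_{t,a})_a$, and does not depend on a horizon. Internal randomness is integrated out, so $p_{t,a}$ is a conditional probability given the history.

An adaptive adversary chooses $\ell_t$ from the past and its own randomness, before $I_t$ is drawn. Put

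$$B(T)=\sup_{\text{adversaries}}\ \max_a\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,a}).$$

The learner has **no regret** if $B(T)=o(T)$.

In a stochastic instance the losses are independent, and $\ell_{t,a}$ has law $\nu_a$ and mean $\mu_a$. We always assume $m=\min_a\mu_a>0$. Fix an arm $i$ with $\Delta=\mu_i-m>0$. Write $p_t=p_{t,i}$, and let $N(T)$ count its pulls.

### 3.1 THE LIKELIHOOD RATIO

Let $Y\sim\nu_i$, and let $\lambda$ maximize $\mathbb E\log(1+\lambda(Y-m))$ over $[0,1/m]$. Define

$$L(y)=1+\lambda(y-m),\qquad \kappa=\mathbb E\log L(Y),\qquad \Lambda_t=\prod_{s\le t:\,I_s=i}L(\ell_{s,i}).$$

We abbreviate $L(Y)$ by $L$. The objective is strictly concave and has slope $\Delta$ at zero. Hence $\lambda,\kappa>0$ and $0<L\le1/m$ almost surely.

By the first order condition, $\alpha=1-\mathbb E[1/L]=\lambda\,\mathbb E[(Y-m)/L]$ is nonnegative, and it vanishes unless $\lambda=1/m$. Therefore

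$$Q(dy)=\frac{\nu_i(dy)}{L(y)}+\alpha\,\mathrm{Dirac}_0(dy) \tag{1}$$

is a probability law with mean $m$, and $\nu_i=LQ$. Its variance $v$ satisfies $\lambda v=\int(y-m)L\,dQ=\Delta$.

Every law $Q'$ on $[0,1]$ with mean at most $m$ has $\int L\,dQ'\le1$, so $\mathrm{KL}(\nu_i,Q')\ge\kappa=\mathrm{KL}(\nu_i,Q)$. Thus $\kappa$ is the Burnetas–Katehakis information number. For a Bernoulli arm with $\mu_i<1$, we have $Q=\mathrm{Ber}(m)$, $\kappa=\mathrm{kl}(\mu_i,m)$ and $\alpha=0$.

The relative excess is

$$\varepsilon_T=\frac{\kappa\,\mathbb EN(T)}{\log T}-1 .$$

The learner is **efficient** for arm $i$ if $\varepsilon_T\to0$.

### 3.2 OCCUPATION LAWS

With $H_T=\sum_{t\le T}1/t$, the harmonic occupation law is

$$\Gamma_T=\frac1{H_T}\sum_{t=1}^T\frac1t\,\mathrm{Law}(tp_t).$$

Its mean is $\mathbb EN(T)/H_T$.

Let $L_1,L_2,\ldots$ be copies of $L$ and let $\xi_0,\xi_1,\ldots$ be standard exponential variables, all independent. Put $\Pi_n=L_1\cdots L_n$, with $\Pi_0=1$, and define

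$$Z=\sum_{n\ge0}\frac{\xi_n}{\Pi_n},\qquad \pi(dy)=\frac{\mathbb P(Z\in dy)}{\kappa y}. \tag{2}$$

Appendix B shows that $\pi$ is a probability law on $(0,\infty)$ with mean $1/\kappa$. It is stationary for the following dynamics on logarithmic time. The state $y$ grows at speed $y$, and at rate $y$ it jumps to $y/L$.

Let $\mathcal G$ consist of the functions $g:[0,\infty)\to[-1,1]$ that are $C^2$ on $(0,\infty)$ with $y|g'(y)|\le1$ and $y^2|g''(y)|\le1$. Set

$$d(\Gamma,\pi)=\sup_{g\in\mathcal G}|\Gamma g-\pi g|.$$

Convergence to $\pi$ in this distance implies weak convergence. Finally, we measure the departure from Bayes' rule on $[t,Mt]$ by

$$D_t(M)=\min\Big\{1,\ \sum_{s=t}^{Mt}\Big|p_s-p_t\frac{\Lambda_{t-1}}{\Lambda_{s-1}}\Big|\Big\}.$$

## 4 RIGIDITY

**Theorem 1 (Characterization of efficient no regret learners).** *Consider a no regret learner, a stochastic instance on $[0,1]$ with $m>0$, and a suboptimal arm $i$. Then $\liminf_T\varepsilon_T\ge0$, and the following are equivalent.*

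1. *The learner is efficient for arm $i$.*
2. *The laws $\Gamma_T$ are uniformly integrable and, for every integer $M\ge2$,*
$$\frac1{H_T}\sum_{t\le T}\frac{\mathbb ED_t(M)}t\longrightarrow0. \tag{3}$$
3. *The laws $\Gamma_T$ are uniformly integrable and converge weakly to $\pi$.*

Efficiency is assumed at one instance only, and optimal arms may be tied. Since the lower bound holds for each arm, a learner that attains the optimal regret constant satisfies all three conditions for every suboptimal arm.

Condition (3) controls individual pull times. Start a second sampler at time $t$, with probabilities $\min\{1,p_t\Lambda_{t-1}/\Lambda_{s-1}\}$. Let both samplers share their losses and the uniform variables that decide whether to pull $i$. For $0<\eta<1$, they pull $i$ on exactly the same rounds of $[t,Mt]$ except with probability at most $\eta+\mathbb P(D_t(M)>\eta)$.

Robustness is essential. A deterministic efficient learner has $p_t\in\{0,1\}$, and its occupation law converges to a point mass at zero.

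**Theorem 2 (Stability).** *Under the assumptions of Theorem 1, there is a constant $C$ depending only on $(\nu_i,m)$ such that*

$$d(\Gamma_T,\pi)\le C\sqrt{\max\{\varepsilon_T,0\}}+o(1).$$

Any persistent departure from $\pi$ therefore costs a multiple of $\log T$ extra pulls, at least quadratic in the distance. Proposition 1 shows that the exponent cannot be improved.

**Corollary 1 (Moments and the small gap limit).** *For every integer $n\ge1$,*

$$\int y^{-n}\,\pi(dy)=\prod_{j=1}^n\frac{\mathbb EL^j-1}{j}.$$

*If $\alpha=0$, then $\int y^2\,\pi(dy)=\infty$. For a Bernoulli arm with fixed $m\in(0,1)$ and $\Delta\downarrow0$, the image of $\pi$ under $y\mapsto1/(2\kappa y)$ converges weakly to $4xe^{-2x}\,dx$.*

In its unclipped region, the adaptive learner of Anonymous (2027) has $tp_t\approx m(1-m)/(\Delta^2x)\approx1/(2\kappa x)$, where $x$ is its scaled gap. Its $\mathrm{Gamma}(2,2)$ law is thus the small gap limit of the law shared by all efficient no regret learners.

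The mechanism can be described informally. Let $U_t$ be the regret against arm $i$ that an adversary can still obtain after round $t$. Under $Q$ it is a supermartingale. Under the true law, its logarithm therefore gains at most $\kappa$ per pull in expectation. It must also grow roughly like $t$, because an adversary can exploit a long wait for the next pull. Efficiency then requires each pull to multiply $U$ by nearly $L(y)$.

There is a second constraint. Lowering the mean of arm $i$ earns the adversary immediate regret, and the value must fall by the same amount in expectation. Pulls occur with probability $p_t$, so the value after a pull has slope about $1/p_t$ in $y$. Comparing slopes gives $p_t\approx1/(\lambda U_{t-1})$. Appendices A to C make this argument exact.

## 5 A LEARNER THAT ATTAINS THE LAW

The relation between probability and wealth also suggests a construction. We use $K$ subroutines and one base learner. Each keeps its own state and sees only the rounds assigned to it.

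Subroutine $j$ treats arm $j$ as the leader. It stores a baseline $b$, initially $1/2$, and functions $w_a$ on $[0,1]$ for $a\ne j$, initially equal to one. Put

$$W_a=\int_0^1w_a(\theta)\,d\theta,\qquad z_a=\frac1b\int_0^1\theta\, w_a(\theta)\,d\theta .$$

It plays each $a\ne j$ with probability $1/(K+z_a)$, and otherwise plays $j$. We call a pull of $a\ne j$ an *audit*. After observing a loss $y$, it updates

$$w_a(\theta)\leftarrow w_a(\theta)\Big(1-\theta+\frac{\theta y}b\Big)\quad\text{on an audit of }a,$$

$$b\leftarrow b+\frac{y-b}{\sqrt{c+1}}\quad\text{on its }c\text{th pull of }j.$$

Let $n_j$ and $A_j$ count the rounds and audits of subroutine $j$ so far. Round $t$ goes to the base learner if $\sum_jA_j\ge\sqrt{t/K}$. Otherwise it goes to the subroutine that minimizes $A_j-\sqrt{n_j}$, with ties broken by index.

The base learner is Tsallis-INF with plain importance weighting and $\eta_t=2/\sqrt t$. Its pseudo regret against adaptive adversaries is at most $4\sqrt{KT}+1$ for every $T$ (Zimmert & Seldin, 2021, Theorem 1).

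**Theorem 3 (The class is nonempty).** *This learner has $B(T)\le C\sqrt{KT}$ for an absolute constant $C$. On every instance on $[0,1]$ with a unique optimal arm and $m>0$, it is efficient for every suboptimal arm.*

**Proposition 1 (Sharpness).** *Fix a Bernoulli instance with a unique optimal arm and $0<m<\mu_i<1$. There are $c,C>0$ such that, for each sufficiently small $s>0$, some learner with $B(T)=O(\sqrt{KT})$ satisfies*

$$\limsup_T\varepsilon_T\le Cs^2,\qquad \liminf_T d(\Gamma_T,\pi)\ge cs .$$

## 6 WHAT RIGIDITY RULES OUT

On a Bernoulli arm with $\mu_i<1$, the law $\pi$ has infinite variance. A no regret learner whose limiting occupation law has finite variance is therefore inefficient. So is one for which $tp_t$ converges in probability to a constant. Large fluctuations of the sampling probability are necessary for efficiency.

Bayes' rule also requires the sampling probability to rise after a zero loss on arm $i$. Plain importance weighting records that event as a zero vector, exactly as it records a zero loss on any other arm. The resulting cost is explicit.

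**Corollary 2 (The price of plain importance weighting).** *Suppose a no regret learner's probabilities are functions of $t$ and the earlier vectors $(\ell_{s,a}\mathbf 1\{I_s=a\}/p_{s,a})_a$, with $0/0=0$. On every Bernoulli instance with all means in $(0,1)$,*

$$\liminf_{T\to\infty}\frac{\mathbb EN(T)}{\log T}\ \ge\ \frac1{\mu_i\log(\mu_i/m)-\Delta}\ >\ \frac1{\mathrm{kl}(\mu_i,m)} .$$

The first denominator is the divergence between two Poisson laws. For small gaps it gives regret coefficient $2m$, against the benchmark $2m(1-m)$. Anonymous (2027) finds $(3/2+\sqrt2)m$ for the best fixed scale with this estimator. No regularizer, and no learning rate computed from these estimates, can lower that coefficient below $2m$ while keeping no regret.

## 7 LIMITATIONS

The proofs use adaptive adversaries. We make no claim about learners that are robust only to oblivious ones.

The conclusions average over logarithmic time. Some exceptional rounds are unavoidable, since inserting $o(\log T)$ forced pulls preserves both hypotheses. The constant in Theorem 2 depends on the instance, and we do not prove that it stays bounded as the gap vanishes.

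Theorem 3 needs a unique optimal arm. Its learner is outside the Tsallis family, so it does not settle the conjectured floor for predictable scales in Anonymous (2027).

## 8 CONCLUSION

No regret against adaptive adversaries is compatible with asymptotic efficiency, but the two together determine how a suboptimal arm is explored on logarithmic time. The sampling probability must move as a posterior probability does, and its occupation law must be $\pi$. The Gamma law first found by tuning Tsallis-INF belongs to the bandit problem itself.

## GUIDE TO THE RESULTS AND PROOFS

| Result | Proof location | Main ingredients |
|---|---|---|
| Theorem 1 | A.2, C.2 | Value process, maximal inequality, Theorem 2 |
| Theorem 2 | C.1 | Lemmas 1 to 3 |
| Corollary 1 | B.1 | Stationarity identity |
| Corollary 2 | C.3 | Merged observations, Lemma 2 |
| Theorem 3, Proposition 1 | D | Wealth identity, portfolio bound |

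In Appendices A to C, the constant $C$ depends only on $(\nu_i,m)$ unless stated otherwise. We write $\mathbb E_t$ for expectation under the stochastic instance given the history before round $t$.

## A THE ADVERSARY'S VALUE AS A WEALTH PROCESS

### A.1 ONE STEP RIGIDITY

Define $Q_\pm(dy)=(1\pm(y-m))\,Q(dy)$. These are probability laws on $[0,1]$ with means $m\pm v$ and average $Q$. For a law $R$, let $\mathbb E_t^R$ be the one round expectation when arm $i$ has law $R$ and every other arm $a$ has law $\nu_a$.

Fix a horizon $n$. Define bounded Borel functions of the history by $V_n=0$ and

$$V_{t-1}=\max\Big\{0,\ \max_{R\in\{\nu_i,Q_+,Q_-\}}\mathbb E_t^R\big[\ell_{t,I_t}-\ell_{t,i}+V_t\big]\Big\}. \tag{4}$$

An adaptive adversary can follow the maximizing choice, with the option $0$ meaning zero losses from then on. Its expected regret against arm $i$ is $V_0$, so $V_0\le B(n)$.

Fix $u>0$ and set $U_t=u+V_t$. Define

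$$q_t=\frac1{\lambda U_{t-1}},\qquad \rho_t=\frac{U_t/U_{t-1}}{\Lambda_t/\Lambda_{t-1}},\qquad \delta_t=-\mathbb E_t\log\rho_t,\qquad e_t=\delta_t+p_tq_t^2 .$$

Thus $\delta_t$ is the shortfall in logarithmic growth:

$$\mathbb E_t\log(U_t/U_{t-1})=\kappa p_t-\delta_t. \tag{5}$$

Let $\psi(x)=x-1-\log x$, and note that $\psi(x)\ge(\sqrt x-1)^2$.

**Lemma 1 (One step rigidity).** *For every learner and every $t\le n$:*

*(a) $\mathbb E_tU_t\le U_{t-1}+1$ and $\mathbb E_t^QU_t\le U_{t-1}$.*

*(b) $\delta_t=(1-\mathbb E_t\rho_t)+\mathbb E_t\psi(\rho_t)$, both terms are nonnegative, and*
$$\mathbb E_t\big[|\rho_t-1|\mathbf 1\{I_t=i\}\big]\le\delta_t+2\sqrt{p_t\delta_t}.$$

*(c) $|p_t-q_t|\le C(e_t+\sqrt{p_te_t})$ and $(\sqrt{p_t}-\sqrt{q_t})^2\le Ce_t$.*

*Proof.* Drop the index $t$ from $p,q,\rho,\delta,e$ and write $U=U_{t-1}$. Let $U^y$ and $\rho(y)$ be the values of $U_t$ and $\rho_t$ after a pull of $i$ with loss $y$.

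If $R$ has mean $\bar R$, the expected regret in (4) is at least $(1-p)(m-\bar R)$. Taking $R=\nu_i$ gives the first claim in (a). Taking $R=Q_\pm$ gives

$$\sigma_\pm:=U\pm(1-p)v-\mathbb E_t^{Q_\pm}U_t\ge0 .$$

Their average is $\sigma=U-\mathbb E_t^QU_t\ge0$, which completes (a). Half their difference has absolute value at most $\sigma$, so

$$\Big|p\int(y-m)U^y\,Q(dy)-(1-p)v\Big|\le\sigma. \tag{6}$$

By (1), $\mathbb E_t^QU_t/U=\mathbb E_t\rho+p\alpha U^0/U$. Hence

$$1-\mathbb E_t\rho=\frac{\sigma+p\alpha U^0}U\ge0. \tag{7}$$

The identity in (b) follows from the definition of $\psi$. Since $|\rho-1|\le(\sqrt\rho-1)^2+2|\sqrt\rho-1|$, Cauchy–Schwarz gives

$$\mathbb E_t\big[|\rho-1|\mathbf 1\{I_t=i\}\big]\le\mathbb E_t\psi(\rho)+2\sqrt{p\,\mathbb E_t\psi(\rho)}. \tag{8}$$

This proves (b).

The integral in (6) equals $U\,\mathbb E[(Y-m)\rho(Y)]-m\alpha U^0$. Divide (6) by $U$ and use (7) and $v/U=\Delta q$. We obtain

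$$\big|p\,\mathbb E[(Y-m)\rho(Y)]-(1-p)\Delta q\big|\le1-\mathbb E_t\rho .$$

Because $\mathbb E(Y-m)=\Delta$ and $|Y-m|\le1$, inequality (8) yields

$$\Delta\,|p-(1-p)q|\le\delta+2\sqrt{p\delta}.$$

The first claim in (c) follows from $pq\le\sqrt{pe}$. For the second, bound $(\sqrt p-\sqrt q)^2$ by $|p-q|$ when $p\le e$, and by $|p-q|^2/p$ when $p>e$. ∎

### A.2 THE TOTAL SHORTFALL

Assume from now on that the learner has no regret. Fix an even integer $r\ge16$. Choose $k_0$ so that $B(r^{k+1})\le r^k$ and $\lambda^2r^k\ge r$ for all $k\ge k_0$.

On the block $J_k=(r^k,r^{k+1}]$, use the process above with $n=r^{k+1}$ and $u=r^k$. Lemma 1(a) gives $\mathbb EU_t\le3t$ for $t\ge r^k$. Consequently, for $t\in J_k$,

$$\mathbb E[1/q_t]\le3\lambda t,\qquad q_t\le\frac1{\lambda r^k},\qquad \sum_{t\in J_k}p_tq_t^2\le1. \tag{9}$$

Put $N_k=\sum_{t\in J_k}\mathbb Ep_t$.

**Lemma 2 (Growth across a block).** *For $k\ge k_0$ there is a deterministic integer $s_k\in[r^{k+1}/2,\,r^{k+1})$ such that, with $S_k=(r^k,s_k]$,*

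$$r^{k+1}\,\mathbb Eq_{s_k+1}\le C(1+N_k),\qquad \sum_{t\in S_k}\mathbb E(\kappa p_t-\delta_t)\ge\log r-\log\big(C(1+N_k)\big).$$

*Proof.* By (5) and Jensen's inequality, for $s\in J_k$,

$$\sum_{r^k<t\le s}\mathbb E(\kappa p_t-\delta_t)\ge\mathbb E\log U_s-\log(3r^k). \tag{10}$$

Since $U_s\ge r^k$, this gives $\sum_{J_k}\mathbb E\delta_t\le\kappa N_k+\log3$. Lemma 1(c) implies $q_t\le2p_t+Ce_t$, so $\sum_{J_k}\mathbb Eq_t\le C(1+N_k)$.

Choose $s_k+1$ to minimize $\mathbb Eq_t$ over $(r^{k+1}/2,r^{k+1}]$. This gives the first claim. By Jensen's inequality again,

$$\mathbb E\log U_{s_k}=-\mathbb E\log(\lambda q_{s_k+1})\ge\log r^{k+1}-\log\big(C(1+N_k)\big).$$

Insert this in (10). ∎

Let $\mathcal S$ be the union of the $S_k$ with $k\ge k_0$ and $r^{k+1}\le T$, and put $\omega_r=\log\log r/\log r$. There are $\log T/\log r+O(1)$ such blocks. Here and below, $O(1)$ and $o(1)$ refer to $T\to\infty$ with $r$ fixed.

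Consider horizons with $\mathbb EN(T)\le\beta\log T$ for a fixed $\beta$, and let $C$ depend also on $\beta$. Since $\sum_kN_k\le\mathbb EN(T)$, concavity of the logarithm gives

$$\frac1{\log T}\sum_k\log\big(C(1+N_k)\big)\le C\omega_r+o(1). \tag{11}$$

Summing Lemma 2 therefore yields

$$\frac1{\log T}\sum_{t\in\mathcal S}\mathbb E(\kappa p_t-\delta_t)\ge1-C\omega_r-o(1). \tag{12}$$

Take $\beta=2/\kappa$, which covers all horizons with $\varepsilon_T\le1$. Since $\delta_t\ge0$, letting $T\to\infty$ and then $r\to\infty$ in (12) proves $\liminf_T\varepsilon_T\ge0$.

On the same horizons, (9) and (12) give

$$\gamma_T:=\frac1{\log T}\sum_{t\in\mathcal S}\mathbb Ee_t\le\varepsilon_T+C\omega_r+o(1). \tag{13}$$

In particular $\gamma_T\le C$ for large $T$. Lemma 1(c), (9) and Cauchy–Schwarz then imply

$$\sum_{t\in\mathcal S}\mathbb E\Big[e_t+\sqrt{p_te_t}+|p_t-q_t|+\frac1t\Big|\sqrt{p_t/q_t}-1\Big|\Big]\le C\sqrt{\gamma_T}\,\log T. \tag{14}$$

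For the last summand we used $\sum_{\mathcal S}t^{-2}\,\mathbb E[1/q_t]\le3\lambda H_T$.

Finally, each block omits harmonic mass at most $\log2$, so

$$\sum_{t\le T,\ t\notin\mathcal S}\frac1t\le(\omega_r+o(1))\log T. \tag{15}$$

## B THE LIMIT LAW AND ITS STEIN EQUATION

### B.1 STATIONARITY AND MOMENTS

We have $\mathbb E[1/L]\le1$, and $L$ is not identically one. Jensen's inequality and its equality case give $\vartheta:=\mathbb EL^{-1/2}<1$. Hence $\mathbb EZ^{1/2}\le\sum_n\vartheta^n<\infty$.

Since $L\le1/m$, we also have $Z\ge m^n(\xi_0+\cdots+\xi_n)$ for every $n$. All negative moments of $Z$ are therefore finite. Both $\log Z$ and $\log L$ are integrable.

With $Z$, $L$ and $\xi$ independent, $Z$ has the law of $\xi+Z/L$. The exponential law satisfies $\mathbb Ef(z+\xi)-f(z)=\mathbb Ef'(z+\xi)$. Thus

$$\mathbb E\big[f'(Z)+f(Z/L)-f(Z)\big]=0 \tag{16}$$

for every $f\in C^1(0,\infty)$ whose three terms are integrable. Taking $f=\log$ gives $\mathbb E[1/Z]=\kappa$. So (2) defines a probability law with mean $1/\kappa$.

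*Proof of Corollary 1.* Taking $f(y)=y^{-j}$ in (16) gives $j\,\mathbb EZ^{-j-1}=(\mathbb EL^j-1)\,\mathbb EZ^{-j}$. The moment formula follows. If $\alpha=0$, then $\int y^2\,d\pi=\kappa^{-1}\sum_n(\mathbb E[1/L])^n=\infty$.

For a Bernoulli arm, $\lambda=\Delta/(m(1-m))$ and $\kappa\sim\lambda\Delta/2$. The binomial expansion gives $\mathbb EL^j-1\sim j(j+1)\kappa$, so $\int(\kappa y)^{-n}\,d\pi\to(n+1)!$. These are the moments of the Gamma law with shape two and rate one, which is determined by its moments. ∎

### B.2 THE STEIN EQUATION

On the coordinate $x=\log y$, define

$$\mathcal A\phi(x)=\phi'(x)+e^x\,\mathbb E[\phi(x-\log L)-\phi(x)].$$

**Lemma 3 (A solution with bounded derivatives).** *For every $g\in\mathcal G$ there is $\phi\in C^2(\mathbb R)$ with $|\phi'|,|\phi''|\le C$ and $\mathcal A\phi(x)=g(e^x)-\pi g$.*

*Proof.* Put $h(y)=(g(y)-\pi g)/y$. Then $\mathbb Eh(Z)=0$, $|h'|\le3/y^2$ and $|h''|\le7/y^3$. With $Z_n=\sum_{j\le n}\xi_j/\Pi_j$, define

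$$u_n(y)=\mathbb E\big[\Pi_n^{-1}h'(y/\Pi_n+Z_n)\big],\qquad F=-\sum_{n\ge0}u_n .$$

Write $a_n=y/\Pi_n$. Both $y|u_n(y)|$ and $y^2|u_n'(y)|$ are at most $7\,\mathbb E[a_n/(a_n+Z_n)^2]$.

For $n\le1$ this expectation is at most one, because $Z_n\ge\xi_0$. For $n\ge2$ use $Z_n\ge m^2(\xi_0+\xi_1+\xi_2)$. This lower bound is independent of $a_n$ and has a finite inverse second moment. Hence

$$\mathbb E\frac{a_n}{(a_n+Z_n)^2}\le C\,\mathbb E\min\{a_n,1/a_n\}=C\,\mathbb Ee^{-|\log y-\log\Pi_n|}.$$

Consider the visits of the walk $\log\Pi_n$ to an interval of length one. By the Markov property at the first visit, their expected number is at most

$$\sum_n\mathbb P(\log\Pi_n\le1)\le\frac{\sqrt e}{1-\vartheta}.$$

The bounds above therefore sum to at most $C$, uniformly in $y$. For $y\in[y_0,2y_0]$ they are dominated by a constant multiple of their values at $y_0$. Thus $F\in C^1$, with $y|F|\le C$ and $y^2|F'|\le C$.

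Define $\mathcal Ku(y)=\mathbb Eu(y+\xi)$ and $\mathcal Ju(y)=\mathbb E[u(y/L)/L]$. Then $u_0=\mathcal Kh'$. Conditioning on $(\xi_{n+1},L_{n+1})$ gives $u_{n+1}=\mathcal K\mathcal Ju_n$. Hence $F=\mathcal K(\mathcal JF-h')$. Since $(\mathcal Ku)'=\mathcal Ku-u$,

$$F'+\mathcal JF-F=h'.$$

Let $f$ be a primitive of $F$. The last identity says that $f'(y)+\mathbb Ef(y/L)-f(y)-h(y)$ is constant. Because $|f(y)|\le|f(1)|+C|\log y|$, identity (16) applies and shows that the constant is zero. Multiply by $y$ and set $\phi(x)=f(e^x)$. ∎

## C PROOFS OF THE RIGIDITY RESULTS

### C.1 PROOF OF THEOREM 2

Since $d\le2$, it suffices to treat horizons with $\varepsilon_T\le1$. Fix $r$ and $g\in\mathcal G$, and take $\phi$ from Lemma 3.

Within a block put $X_t=\log(tq_t)$. Then $X_{t+1}=X_t'-\log\rho_t$, where

$$X_t'=X_t+\log(1+1/t)-\log(\Lambda_t/\Lambda_{t-1}).$$

We first remove $\rho_t$. The derivative bounds on $\phi$ and the inequality $\min\{z^2,|z|\}\le C\psi(e^z)$ give, for all $x$ and all $\rho>0$,

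$$|\phi(x-\log\rho)-\phi(x)+\phi'(x)(\rho-1)|\le C\psi(\rho).$$

On $\{I_t\ne i\}$, the variable $X_t'$ takes one predictable value. Therefore

$$\big|\mathbb E_t[\phi'(X_t')(\rho_t-1)]\big|\le C|\mathbb E_t\rho_t-1|+C\,\mathbb E_t\big[|\rho_t-1|\mathbf 1\{I_t=i\}\big].$$

By Lemma 1(b), $\mathbb E_t\phi(X_{t+1})=\mathbb E_t\phi(X_t')+O(\delta_t+\sqrt{p_t\delta_t})$.

Next, Taylor's theorem gives

$$\mathbb E_t\phi(X_t')-\phi(X_t)=\frac{\phi'(X_t)}t+p_t\,\mathbb E_L[\phi(X_t-\log L)-\phi(X_t)]+O\Big(\frac{p_t}t+\frac1{t^2}\Big).$$

The expectation over $L$ is bounded by $C\,\mathbb E|\log L|$. Replace its coefficient $p_t$ by $q_t=e^{X_t}/t$, using Lemma 1(c). Lemma 3 then yields

$$\mathbb E_t\phi(X_{t+1})-\phi(X_t)=\frac{g(tq_t)-\pi g}t+O\Big(e_t+\sqrt{p_te_t}+\frac{p_t}t+\frac1{t^2}\Big). \tag{17}$$

Take expectations and sum over $S_k$. At both endpoints, $t=r^k+1$ and $t=s_k+1$, inequality (9) and Lemma 2 give

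$$\mathbb E|X_t|\le\log\mathbb E\big[e^{X_t}+e^{-X_t}\big]\le\log\big(C(1+N_k)\big).$$

Since $\phi$ is Lipschitz, (11) bounds the sum of all endpoint terms. Also $\sum_{t\le T}\mathbb Ep_t/t=o(\log T)$, as one sees by splitting at $t=\log T$. Using (14),

$$\frac1{\log T}\Big|\sum_{t\in\mathcal S}\frac{\mathbb Eg(tq_t)-\pi g}t\Big|\le C\sqrt{\gamma_T}+C\omega_r+o(1).$$

Finally,

$$|g(tp_t)-g(tq_t)|\le\min\{2,|\log(p_t/q_t)|\}\le4\Big|\sqrt{p_t/q_t}-1\Big|,$$

including when $p_t=0$. So (14) lets us replace $q_t$ by $p_t$, and (15) restores the omitted rounds. All bounds are uniform in $g$. By (13),

$$d(\Gamma_T,\pi)\le C\sqrt{\max\{\varepsilon_T,0\}}+C\sqrt{\omega_r}+o(1).$$

The constant $C$ does not depend on $r$. Let $T\to\infty$ and then $r\to\infty$. ∎

### C.2 PROOF OF THEOREM 1

The lower bound was proved after (12).

**Conditions 1 and 3 are equivalent.** Under condition 1, Theorem 2 gives $\Gamma_T\Rightarrow\pi$. The means converge to $1/\kappa$, the mean of $\pi$. For laws on $[0,\infty)$, these two facts imply uniform integrability. Conversely, condition 3 makes the means converge to $1/\kappa$, which is condition 1.

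**Condition 1 implies condition 2.** It remains to prove (3). Fix $M$, $r$ and $\eta\in(0,1/2)$. Call $t$ *good* if $[t,Mt]$ lies in a single $S_k\subset\mathcal S$. The other rounds up to $T$ have harmonic mass at most $(C_M\omega_r+o(1))\log T$.

For a good $t$, put $\Theta_s=\rho_t\cdots\rho_s$ and $\Theta_{t-1}=1$. The definitions give

$$\tilde p_s:=p_t\frac{\Lambda_{t-1}}{\Lambda_{s-1}}=q_s\,\frac{p_t}{q_t}\,\Theta_{s-1}.$$

By Lemma 1(b), $\Theta$ is a supermartingale. Let $\tau$ be the first time that $|\Theta_s-1|>\eta$, capped at $Mt$. Then

$$\mathbb E\psi(\Theta_\tau)\le-\mathbb E\log\Theta_\tau\le\sum_{s=t}^{Mt}\mathbb E\delta_s .$$

If such an exit occurs, $\psi(\Theta_\tau)\ge\eta^2/4$. If none occurs and $|\sqrt{p_t/q_t}-1|\le\eta$, then $|\tilde p_s-q_s|\le C\eta q_s$ throughout the window. Markov's inequality gives

$$\mathbb ED_t(M)\le\frac1\eta\,\mathbb E\Big|\sqrt{p_t/q_t}-1\Big|+\sum_{s=t}^{Mt}\mathbb E\Big[\frac{4\delta_s}{\eta^2}+|p_s-q_s|+C\eta q_s\Big].$$

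Sum over good $t$ with weights $1/t$. Each $s$ receives total weight at most $1+\log M$. Efficiency and (13) give $\gamma_T\le C\omega_r+o(1)$, and (14) gives $\sum_{\mathcal S}\mathbb Eq_s\le C\log T$. Applying (14) to the other terms, the limit superior in (3) is at most

$$C_M\big(\sqrt{\omega_r}/\eta^2+\eta\big).$$

Let $r\to\infty$ and then $\eta\to0$.

**Condition 2 implies condition 1.** Put $\chi=\mathbb EL-1=\lambda\Delta$. Fix $t$ and $M$, keep the notation $\tilde p_s$, and define

$$G_s=\frac{\Lambda_s}{\Lambda_{t-1}}\exp\Big(-\chi\sum_{j=t}^s|p_j-\tilde p_j|\Big),\qquad G_{t-1}=1.$$

We have $\mathbb E_s\Lambda_s=\Lambda_{s-1}(1+\chi p_s)$ and $1+\chi p_s\le e^{\chi|p_s-\tilde p_s|}+\chi\tilde p_s$. Hence $\mathbb E_sG_s\le G_{s-1}+\chi p_t$.

Let $\tau$ be the last $s\le Mt$ at which the sum in the exponent is at most one. It is a stopping time because the summands are predictable, and it equals $Mt$ when $D_t(M)<1$. Conditional Jensen's inequality gives $\mathbb E\log G_\tau\le\mathbb E\log(1+\chi Mtp_t)$. Also $\mathbb E\log(\Lambda_\tau/\Lambda_{t-1})=\kappa\,\mathbb E\sum_{s=t}^\tau p_s$. With $\Sigma_t=\sum_{s=t}^{Mt}p_s$, it follows that

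$$\kappa\,\mathbb E\big[\Sigma_t\mathbf 1\{D_t(M)<1\}\big]\le\chi+\mathbb E\log(1+\chi Mtp_t). \tag{18}$$

For any $c>0$,

$$\Sigma_t\le c(1+\log M)+\sum_{s=t}^{Mt}p_s\mathbf 1\{sp_s>c\}.$$

Uniform integrability and (3) therefore show that the harmonic average of $\mathbb E[\Sigma_t\mathbf 1\{D_t(M)=1\}]$ tends to zero.

Let $\bar y_T=\mathbb EN(T)/H_T$, which is bounded by uniform integrability. In $\sum_{t\le T}\Sigma_t/t$, each $p_s$ with $M\le s\le T$ receives weight at least $\log(M/2)$. Averaging (18) and applying Jensen's inequality gives

$$\kappa\,\bar y_T\log(M/2)\le\chi+\log(1+\chi M\bar y_T)+o(1).$$

Let $T\to\infty$ and then $M\to\infty$. We obtain $\limsup_T\kappa\bar y_T\le1$. With the lower bound, this is condition 1. ∎

### C.3 PROOF OF COROLLARY 2

Here constants may depend on all the means. Put $\kappa_0=\mu_i\log(\mu_i/m)-\Delta$. The inequality $x\log(x/y)-x+y>0$ for distinct positive $x,y$, applied to $(\mu_i,m)$ and to $(1-\mu_i,1-m)$, gives $0<\kappa_0<\kappa$.

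By backward induction in (4), $U_t$ depends on the history only through the importance weighted vectors. It therefore takes the same value after a zero loss on any arm. Merge these outcomes into one. The merged outcome has probability $z\ge\min_a(1-\mu_a)>0$ under the instance, and $z+p_t\Delta$ when arm $i$ has law $Q$.

Since $\mathbb E_t^QU_t\le U_{t-1}$, Jensen's inequality bounds $\mathbb E_t\log(U_t/U_{t-1})$ by the divergence between the two merged laws. By (5),

$$\kappa p_t-\delta_t\le p_t\mu_i\log\frac{\mu_i}m-z\log\Big(1+\frac{p_t\Delta}z\Big)\le\kappa_0p_t+Cp_t^2 .$$

Lemma 1(a) also gives $\kappa p_t-\delta_t\le1/U_{t-1}\le r^{-k}$ on $J_k$.

Fix $\eta>0$ and increase $k_0$ until $r^{-k_0}\le\kappa_0\eta$. Use the first bound when $p_t\le\eta$ and the second otherwise. In both cases $\kappa p_t-\delta_t\le(\kappa_0+C\eta)p_t$.

If the limit inferior in the corollary is infinite, there is nothing to prove. Otherwise apply (12) along horizons that attain it. Let $r\to\infty$ and then $\eta\to0$. ∎

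## D ANALYSIS OF THE CONSTRUCTED LEARNER

### D.1 ADVERSARIAL REGRET

Suppose subroutine $j$ runs on a predictable set of rounds within a bounded horizon. Let it use $n$ rounds and make $A$ audits. We claim that, for every arm $a$, the sum over those rounds satisfies

$$\mathbb E\sum(\ell_{t,I_t}-\ell_{t,a})\le\mathbb E\big[\sqrt{n+1}+1+(K+1)A\big]. \tag{19}$$

For $a=j$ only audits contribute, so the claim is immediate. Let $a\ne j$, and let $b_t$ be the baseline used in round $t$. The baseline stays in $(0,1)$. Write $b^{(c)}$ for its value after $c$ leader pulls. Summation by parts gives

$$\sum_{I_t=j}(\ell_{t,j}-b_t)=\sum_c\sqrt{c+1}\,\big(b^{(c)}-b^{(c-1)}\big)\le\sqrt{n+1}.$$

Hence $\sum(\ell_{t,I_t}-b_t)\le\sqrt{n+1}+A$.

An audit of $a$ changes $W_a$ by exactly $z_a(\ell_{t,a}-b_t)$. This wealth starts at one and stays positive. Therefore

$$\mathbb E\sum(b_t-\ell_{t,a})=\mathbb E\sum\mathbf 1\{I_t=a\}(K+z_a)(b_t-\ell_{t,a})\le K\,\mathbb EA+1 .$$

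Adding the two bounds proves (19).

By time $T$, the assignment rule gives $\sum_jA_j\le\sqrt{T/K}+1$. Also $\sum_j\sqrt{n_j+1}\le\sqrt{K(T+K)}$. The base learner faces an adaptive adversary for at most $T$ rounds. Padding with zero losses shows that it contributes at most $4\sqrt{KT}+1$.

Summing gives $B(T)\le C\sqrt{KT}$ when $T\ge K$. When $T<K$, we have $B(T)\le T\le\sqrt{KT}$.

### D.2 EFFICIENCY

Let arm $1$ be uniquely optimal. Constants now depend on the whole instance. Give each subroutine independent losses and randomization, and let it run forever on its own clock. The learner interleaves initial segments of these runs with rounds of the base learner.

**The correct leader.** Consider subroutine $1$. After $c$ leader pulls, its baseline is a fixed convex combination of $1/2$ and $c$ independent losses. Every weight is at most $(c+1)^{-1/2}$, by induction using $\sqrt{c+1}-1\le\sqrt c$. Hoeffding's inequality gives

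$$\mathbb P\big(|b^{(c)}-m|>(c+1)^{-1/2}+x\big)\le2e^{-2x^2\sqrt{c+1}}.$$

The leader has probability at least $1/K$ in every round. It is thus pulled at least $n/(2K)$ times in $n$ rounds, except with probability $e^{-n/(2K^2)}$. Consequently, for each $x>0$, the number of rounds with $|b-m|>x$ has all moments.

Fix a suboptimal arm $i$ and $0<\eta<\kappa/2$. Choose $\theta\in(0,1)$ and $m'>m$ such that

$$\mathbb E\log(1-\theta+\theta Y/m')\ge\kappa-\eta .$$

This is possible because $1-\theta+\theta Y/m\ge\theta L/(\lambda m)$ for $\theta<\lambda m$.

Let $A^i(n)$ count the audits of $i$ in the first $n$ rounds, and let $y_1,y_2,\ldots$ be their independent losses. After $k$ audits, $w_i$ is a nonnegative combination of the polynomials $\binom kl\theta^l(1-\theta)^{k-l}$. Each is at most one and has integral $1/(k+1)$. Hence $W_i\ge w_i(\theta)/(k+1)$.

The $l$th audit multiplies $w_i(\theta)$ by at least $1-\theta+\theta y_l/m'$ when $b\le m'$, and by at least $1-\theta$ always. The variables $\log(1-\theta+\theta y_l/m')$ are bounded. By Hoeffding's inequality,

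$$\sup_{k\ge0}\Big\{(\kappa-2\eta)k+\log(k+1)-\sum_{l\le k}\log(1-\theta+\theta y_l/m')\Big\}$$

has all moments. There is therefore a variable $\Xi$ with all moments such that

$$(\kappa-2\eta)A^i(n)\le\log W_i(n)+\Xi\qquad\text{for all }n. \tag{20}$$

The conditional mean increment of $W_i$ is $z_i(\mu_i-b)/(K+z_i)\le1$, so $\mathbb EW_i(n)\le n+1$. Take expectations in (20), apply Jensen's inequality, and let $\eta\to0$. This gives

$$\limsup_n\ \kappa\,\mathbb EA^i(n)/\log n\le1. \tag{21}$$

Moreover, $\sup_nW_i(n)/(n+1)^3$ is integrable, so the positive part of its logarithm has all moments. Applying (20) to every suboptimal arm shows that

$$A_1(n)\le C\log(n+1)+\Xi'\qquad\text{for all }n, \tag{22}$$

where $\Xi'\ge0$ has all moments.

**The other rounds.** By (22), $S=\sup_{n\ge0}(A_1(n)-\sqrt n)$ has all moments. The assignment rule gives subroutine $j\ne1$ at most

$$\tau_j=\inf\{n:A_j(n)>\sqrt n+S\}$$

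rounds. For $n\le\tau_j$ we have $A_j(n)\le\sqrt n+S+1$.

The variable $S$ is independent of the run of subroutine $j$. Condition on $S$, and apply (19) with comparator $1$ up to time $n=\tau_j\wedge n'$, for a fixed integer $n'$. The left side is at least $(\mu_j-m)\,\mathbb E[n-A_j(n)\mid S]$. Thus $x=\mathbb E[n\mid S]$ satisfies $x\le C(\sqrt x+S+1)$, which implies $x\le C(S+1)$.

Letting $n'\to\infty$ gives $\mathbb E\tau_j<\infty$, and hence $\mathbb EA_j(\tau_j)^2<\infty$.

The total number of audits by time $t$ is now at most $C\log(t+1)+\Xi''$, with $\Xi''\ge0$ square integrable. The base learner can be used only when this bound reaches $\sqrt{t/K}$. That requires $t\le C(1+\Xi'')^2$.

So the expected number of rounds not assigned to subroutine $1$ is finite, and $\mathbb EN(T)\le\mathbb EA^i(T)+O(1)$. Inequality (21) and the lower bound in Theorem 1 complete the proof of Theorem 3. ∎

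### D.3 PROOF OF PROPOSITION 1

In subroutine $1$, replace the uniform measure in $W_i$ and $z_i$ by a point mass at $\theta=(1-s)\lambda m$. Section D.1 is unchanged.

Put $L_s=1+(1-s)\lambda(Y-m)$. Section D.2 applies with this fixed $\theta$ and gives

$$\limsup_T\frac{\mathbb EN(T)}{\log T}\le\frac1{\mathbb E\log L_s}.$$

Since $\mu_i<1$, the maximizer $\lambda$ is interior. Thus $\mathbb E\log L_s=\kappa-O(s^2)$, which proves the first claim.

For $f\in C_c^\infty(0,\infty)$, define

$$g_s(y)=yf'(y)+y\,\mathbb E[f(y/L_s)-f(y)].$$

For small $s$, the variables $L_s$ are uniformly bounded above and away from zero. Hence the $g_s$ have a common compact support, and $g_s/C_f\in\mathcal G$ for a constant $C_f$.

Let $y_t=tm/(\theta W_i)$, using the wealth before round $t$. Fix a small $\eta>0$. Outside a predictable set of rounds with finite expected size, subroutine $1$ is running and $|b-m|\le\eta$. On these rounds an audit multiplies $W_i$ by $L_s(1+O(\eta))$, and

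$$tp_t=\Big(\frac Kt+\frac m{b\,y_t}\Big)^{-1}.$$

Because $f$ has compact support, it follows that for large $t$,

$$\mathbb E_tf(y_{t+1})-f(y_t)=\frac{g_s(tp_t)+O(\eta+1/t)}t .$$

Sum over $t\le T$ and divide by $H_T$. The endpoint terms and exceptional rounds vanish in the limit. Letting $\eta\to0$ gives $\Gamma_Tg_s\to0$, so

$$\liminf_Td(\Gamma_T,\pi)\ge|\pi g_s|/C_f .$$

Identity (16) gives $\pi g_0=0$. Differentiating,

$$\frac{d}{ds}\pi g_s\Big|_{s=0}=\lambda\int\mathbb E\big[(Y-m)(y/L)^2f'(y/L)\big]\,\pi(dy).$$

For $f(y)=1/y$ the right side equals $-\lambda\Delta$. Multiply $1/y$ by $\zeta(n^{-1}\log y)$, where $\zeta$ is smooth, compactly supported and equal to one near zero. The resulting functions have $y^2|f'(y)|$ bounded uniformly in $n$. By dominated convergence, the derivative is nonzero for some fixed $n$. For that $f$, we have $|\pi g_s|\ge cs$ for all small $s$, which proves the second claim. ∎
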